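# The Simulation Cost of Confident Off-Policy Evaluation and Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lower confidence bounds on the value of a contextual bandit policy that may, like the bound of Kuzborskij et al. (2021), re-run the behavior policy on the logged contexts. We determine how tight any such bound can be for a given number of simulated actions. For $n$ logged records and $K$ actions, we find the minimax width up to universal constants at every sample size and simulation budget. For $1\ll K\ll n$ we also find the exact constant. With $o(\sqrt{nK})$ simulations, no valid bound improves on the error bar of plain importance weighting on our hard instances. The error bar of the self-normalized estimator becomes attainable exactly at an explicit multiple of $\sqrt{nK}$. The optimal simulation scheme comes from the ballot theorem. The simulation cost also limits every rule for best-policy selection.

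## 1 Introduction

Suppose that a decision maker holds a log of contexts, actions and rewards produced by a *behavior policy*, and wants to certify the value of a *target policy*. The certificate is a lower confidence bound. It must be valid at every sample size, however heavy the tail of the importance weights.

Kuzborskij, Vernade, György and Szepesvári (2021) built such a bound around self-normalized importance weighting (SN). Their bound is *semi-empirical*: besides the log, it uses fresh actions simulated from the behavior policy at the logged contexts. At the suggested precision, their algorithm draws at least of order $n^2$ actions, which they describe as the price of a sharper bound. Several later bounds use no simulation, but their widths are governed by the variance of plain importance weighting (IW), which can be far larger than that of SN.

This paper asks how much tightness a given amount of simulation can buy. The obstacle is target mass on actions that the behavior policy almost never plays. Self-normalization credits this mass with the average reward, although its reward may be zero. A valid bound must therefore check that the mass is small.

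**Contributions.** We prove lower bounds for all valid confidence bounds, including those that simulate adaptively, and we match them with explicit procedures. Theorem 1 gives the finite-sample minimax width. Theorem 2 gives the exact asymptotic trade-off and the critical budget. Both are stated in Section 3, together with a consequence for selection, and are proved in Sections 4 and 5.

## 2 Notation and preliminaries

**Off-policy evaluation.** An instance $P$ consists of a context distribution, a finite action set, a reward kernel on $[0,1]$, a behavior policy $\pi_b$ and a target policy $\pi$. The log consists of $n$ i.i.d. records $(X_i,A_i,R_i)$ with $A_i\sim\pi_b(\cdot|X_i)$. The value $v$ is the expected reward of $\pi$. Write
$$W=\frac{\pi(A|X)}{\pi_b(A|X)},\qquad \sigma_c^2=\mathrm{Var}\big(W(R-c)\big).$$
When $\mathbb EW=1$ and $\mathbb EW^2<\infty$, the IW estimator $\frac1n\sum W_iR_i$ has asymptotic standard deviation $\sigma_{\rm IW}=\sigma_0$. For the SN estimator $\sum W_iR_i/\sum W_i$ it is $\sigma_{\rm SN}=\sigma_v$.

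**Access to the policies.** A procedure sees the log and the probabilities that both policies give to each logged action. It then makes at most $m$ calls, adaptively and possibly at random.

- A *simulation call* names an index $i$. It returns a fresh $a\sim\pi_b(\cdot|X_i)$ together with $\pi_b(a|X_i)$ and $\pi(a|X_i)$. This is the basic step of Algorithm 1 of Kuzborskij et al.
- An *evaluation call* returns the same probabilities for an action chosen by the procedure.

Calls are simulation calls unless stated otherwise.

**Validity and width.** A procedure with output $\underline v$ is *valid* if $\mathbb P(\underline v>v)\le\delta$ on every instance. Its *width* on $P$ is the smallest median of $v-\underline v$. For a class $\mathcal P$ let
$$w^\star(\mathcal P)=\inf_{\text{valid, at most }m\text{ calls}}\ \sup_{P\in\mathcal P}\ \text{width on }P .$$
Thus a procedure must be correct everywhere and is judged on $\mathcal P$.

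**Classes of instances.** Throughout, $\rho\ge2$ and $J=K/\rho\ge4$ is an integer. Put $\chi=\sqrt{\rho-1}$.

- In $\mathcal P(K,\rho)$, we have $\pi\le\rho\pi_b$ and every nonzero behavior probability is at least $1/K$.
- $\mathcal P(K,\rho,\sigma)$ is the subclass with $\sigma_{\rm SN}\le\sigma$.
- $\mathcal U(K,\rho)$ is the subclass of $\mathcal P(K,\rho)$ in which $\pi_b$ is uniform on $[K]$.
- In $\mathcal H_\nu\subset\mathcal U(K,\rho)$, each $\pi(\cdot|x)$ is uniform on some $J$ actions, and every action in $[K]$ has reward law $\nu$.

We write $\ell=\ln(1/\delta)$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$, and $z_\delta=\bar\Phi^{-1}(\delta)$. Finally,
$$\gamma=\int_0^\infty e^{-y^2/2}\,dy=1.2533\ldots$$
The symbols $C$, $\lesssim$ and $\asymp$ refer to universal constants.

## 3 Optimal width for a given simulation budget

**Theorem 1.** *Let $\delta\le1/20$, $0\le\sigma\le\sqrt\rho/2$, $n\ge1$ and $m\ge0$. Then*
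$$w^\star\big(\mathcal P(K,\rho,\sigma)\big)\asymp\min\left\{1,\ \sigma\sqrt{\frac\ell n}+\frac{\rho\ell}n+\psi(\ell)\right\},\tag{1}$$
*where*
$$\psi(\ell)=\min\left\{\sqrt{\frac{\rho\ell}{n+m}},\ \frac{\ell\sqrt{\rho K}}m\right\}.$$
*The lower bound holds even if $\pi_b$ is known and evaluation calls are allowed.*

**Theorem 2.** *Fix $\delta<1/2$, $\rho$, $\kappa\ge0$, and a reward law $\nu$ with mean $v$ and $\sigma^2:=\rho\,\mathrm{Var}(\nu)>0$. Let $n,K\to\infty$ with $K=o(n)$ and*
$$m=(\kappa+o(1))\,\gamma\chi\sqrt{nK}.$$

*(i) We have $\sqrt n\,w^\star(\mathcal H_\nu)\to\omega(\kappa)$, where*
$$\omega(\kappa)=\max\left\{vh+\alpha:\ h,\alpha\ge0,\ \ \bar\Phi\left(\sqrt{h^2/\chi^2+\alpha^2/\sigma^2}\right)\ge\delta e^{\kappa h}\right\}.$$

*(ii) We have $\omega(0)=z_\delta\sigma_{\rm IW}$. Moreover $\omega(\kappa)\ge z_\delta\sigma_{\rm SN}=z_\delta\sigma$, with equality if and only if*
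$$\kappa\ge\kappa^\star:=\frac v\sigma\cdot\frac{\varphi(z_\delta)}\delta .$$

*(iii) If $\kappa\ge\kappa^\star$, width at most $(z_\delta\sigma+o(1))/\sqrt n$ is attained uniformly over all instances in $\mathcal U(K,\rho)$ with value $v$ and $\sigma_{\rm SN}=\sigma$.*

*The procedure attaining (i) and (iii) is valid for every $n$ and does not depend on $\nu$, $v$ or $\sigma$.*

In best-policy selection there are $N$ target policies. The regret is the best value minus the value of the chosen policy.

**Corollary 1.** *Let $N\ge20$ and allow $m$ calls per candidate. For every selection rule there is a problem whose best candidate lies in $\mathcal P(K,\rho,0)$ and on which the regret is $\gtrsim\min\{1,\psi(\ln N)\}$ with probability at least $1/2$.*

*Conversely, there is a rule with the following guarantee. Whenever the best candidate lies in $\mathcal P(K,\rho,\sigma)$, with probability at least $0.7$ its regret is at most a constant times the right side of (1) at $\ell=\ln N$.*

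**Comments.** Without simulation, the minimax width is of order $\sqrt{\rho\ell/n}$ for $n\ge\rho\ell$, even when $\sigma_{\rm SN}=0$. The normal error bar of SN can be made valid in finite samples, with no asymptotic loss, exactly when the budget reaches
$$m^\star=\gamma\,\frac{\varphi(z_\delta)}\delta\,\frac{v\chi}{\sigma_{\rm SN}}\,\sqrt{nK}$$
to first order. For example, take $\delta=0.05$, $\rho=10$ and Bernoulli rewards of mean $0.9$. Then $m^\star\approx7.4\sqrt{nK}$, and these calls shrink the optimal width by a factor of about $3$.

A quadratic budget is thus far more than enough in the regime of Theorem 2, but it can be necessary elsewhere. For $\sigma=0$ and $n\gg\rho\ell$, Theorem 1 shows that the best possible width $\rho\ell/n$ takes of order $\min\{n^2/(\rho\ell),\,n\sqrt{K/\rho}\}$ calls.

**Computation of the bound.** Define the trimmed weight and the *hidden mass* by
$$\widetilde W=\min(W,\rho)\,\mathbb 1\{\pi_b(A|X)\ge1/K\},\qquad\eta=1-\mathbb E\widetilde W\ge0 .$$
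For $c\in[0,1]$ let $Y=c+\widetilde W(R-c)$. On every instance,
$$\mathbb EY\le v+c\eta .\tag{2}$$
On $\mathcal P(K,\rho)$ we have $\eta=0$, $\mathbb EY=v$ and $\mathrm{Var}\,Y=\sigma_c^2$. The calls are spent on certifying that $\eta$ is small.

Fix a context $x$. Split each action $a$ into $n_a=\lfloor K\pi_b(a|x)\rfloor$ *cells*. A cell $e$ of $a$ has mass $b_e=\pi_b(a|x)/n_a\in[1/K,2/K)$ and increment $d_e=b_e(1-\widetilde W(x,a))$. Under uniform logging the cells are just the actions.

> **Algorithm 1: a probe at context $x$.**
> 1. Simulate an action $a$. If $n_a=0$, never halt. Otherwise pick a uniform cell $e_1$ of $a$, set $S=d_{e_1}$, and draw $U$ uniformly from $[0,1]$.
> 2. While $S>Ub_{e_1}$, do the following. Simulate an action $a$, and with probability $n_a/(K\pi_b(a|x))$ pick a uniform cell $e$ of $a$. If $e$ has not been picked before, add $d_e$ to $S$.
> 3. Halt.

A probe that does not halt is cut off when the budget runs out. The next lemma is proved in Appendix A.

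**Lemma 1.**

*(a) On every instance, a probe at a random context halts with probability at most $1-\eta$.*

*(b) On $\mathcal P(K,\rho)$, its expected number of calls is at most $5\sqrt{\rho K}$.*

*(c) For fixed $\rho$ and $K\to\infty$, uniformly on $\mathcal U(K,\rho)$, the number of calls has mean at most $(\gamma\chi+o(1))\sqrt K$ and second moment $O(K^{3/2})$.*

## 4 Proof of Theorem 1

**Upper bound.** We use the empirical Bernstein inequality (Maurer and Pontil, 2009). Take $n'\ge2$ i.i.d. copies of a variable $Z$ with values in an interval of length $\rho$, with sample mean $\bar Z$ and unbiased sample variance $\hat s^2$. With probability at least $1-2e^{-\ell'}$,
$$\mathbb EZ\ge\underline Z:=\bar Z-\hat s\sqrt{2\ell'/n'}-\frac{7\rho\ell'}{3(n'-1)} .$$

If $n<4$, output $0$. Otherwise set $\ell'=\ell+2$ and compute three quantities.

1. Let $c$ be the mean of $\widetilde WR$ on the first half of the log, clipped to $[0,1]$. Compute $\underline Y$ on the second half.
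2. Let $Z_i$ be the average of the logged trimmed weight and $\lfloor m/(2n)\rfloor$ simulated ones at $X_i$. These are i.i.d. with mean $1-\eta$. Compute $\underline Z$.
3. With the remaining calls, probe $X_1,X_2,\ldots$ in turn. Let $\hat k\le n$ be the number of probes that halt.

Output
$$\underline v=\big(\underline Y-\min\{1-\underline Z,\ \ell'/\hat k\}\big)_+ .$$
Lemma 1(a) gives $\mathbb P(\hat k\ge k)\le e^{-k\eta}$, so $\mathbb P(\eta>\ell'/\hat k)\le e^{-\ell'}$. By (2), the total error probability is at most $5e^{-\ell'}\le\delta$.

On $\mathcal P(K,\rho,\sigma)$ we have $\mathbb E|c-v|\lesssim\sqrt{\rho/n}$ and $\sigma_c\le\sigma+|c-v|\sqrt\rho$. Hence
$$\mathbb E|v-\underline Y|\lesssim\sigma\sqrt{\ell/n}+\rho\ell/n .$$
Since $\mathbb E[W|X]=1$, we have $\mathrm{Var}\,Z_i\lesssim\rho n/(n+m)$, and so
$$\mathbb E|1-\underline Z|\lesssim\sqrt{\rho\ell/(n+m)}+\rho\ell/n .$$
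By Lemma 1(b), $\hat k\ge\min\{n,\lfloor m/(100\sqrt{\rho K})\rfloor\}$ with probability at least $0.9$. If this floor is zero, then $\ell\sqrt{\rho K}/m\gtrsim1\ge v-\underline v$. Markov's inequality now bounds $v-\underline v$ by a constant times (1) with probability at least $3/4$.

**Reduction to testing.** Take $2K$ actions and let $\pi_b$ be uniform on $[K]$. Call the other $K$ actions *rare* and give them reward zero. Call $\pi(\cdot|x)$ the *row* of $x$.

A random row with *defect* $j$ puts mass $1/J$ on each element of a uniform $(J-j)$-subset of $[K]$, and mass $j/J$ on a uniform rare action. A row with defect $0$ is *intact*. We compare two experiments in which each record has its own independent row and contexts are not shown.

- Under $\mathsf P$, all rows are intact and rewards on $[K]$ have law $\nu$.
- Under $\mathsf Q$, the defects are i.i.d., with $\eta=\mathbb E[j]/J$. Actions in $[K]$ have reward law $\nu'$ if their weight is $\rho$, and $\nu$ if it is $0$.

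Let $v$ and $v'$ be the means of $\nu$ and $\nu'$, and put $v_{\mathsf Q}=(1-\eta)v'$.

**Lemma 2.** *If $w^\star(\mathcal H_\nu)<v-v_{\mathsf Q}$, then for every $\varepsilon>0$ some test $T$ making at most $m$ calls satisfies*
$$\mathsf P(T=1)\ge\tfrac12-\varepsilon,\qquad\mathsf Q(T=1)\le\delta+\varepsilon .$$
*This holds for either type of call.*

*Proof.* Take a valid procedure of width at most $w<v-v_{\mathsf Q}$ on $\mathcal H_\nu$, and let $T=\mathbb 1\{\underline v\ge v-w\}$. Draw an instance with uniform contexts on $[D]$ and i.i.d. rows.

With the rows and rewards of $\mathsf P$, the instance lies in $\mathcal H_\nu$, so $T=1$ with probability at least $1/2$. With those of $\mathsf Q$, its value tends to $v_{\mathsf Q}$ in probability as $D\to\infty$, so $T=1$ with probability at most $\delta+o(1)$.

The logged contexts are distinct except with probability $n^2/D$. Given that they are distinct, they are independent labels that the test can generate itself. ∎

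In a given row, let $r_1$ and $r_0$ be the numbers of unread actions of weight $\rho$ and $0$ in $[K]$, computed as if the row were intact. Let $r_2$ be the number of unread rare actions. Under $\mathsf P$, reading a new action of one of these three kinds multiplies the likelihood ratio of defect $j$ against defect $0$ by, respectively,
$$1-j/r_1,\qquad1+j/r_0,\qquad1-1/r_2 .\tag{3}$$

**Information in the calls.** Since $\pi_b$ is known, an evaluation call can imitate a simulation call. It is therefore enough to treat evaluation calls.

**Lemma 3.** *Let $\nu'=\nu$. Suppose that a row has defect $j\in[1,J/4]$ with probability $f\le1/4$ and is otherwise intact. Then the laws of the observations satisfy*
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\frac{3n\eta^2}\rho+\frac{Cfm}K\left(1+\frac{j^2}J\right).$$

*Proof.* A logged weight equals $\rho$ with probability $1/\rho$ under $\mathsf P$ and $(1-\eta)/\rho$ under $\mathsf Q$. The rest of the record has the same conditional law. Bounding KL by the chi-square divergence gives the first term.

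Given the log, the rows are independent under $\mathsf Q$. Row $i$ is defective with probability $f_i\le f(1+j/(K-J))\le5f/4$. The conditional likelihood ratio of the calls is $\prod_i(1-f_i+f_iL_i)$, where $L_i$ is the product of the factors (3) over the calls to row $i$. All expectations below are under $\mathsf P$, given the log.

*Freeze* a row once one of $r_1,r_0,r_2$ falls below half of its full value, which is $J$, $K-J$ or $K$ respectively. Before freezing, each factor is $1+\xi$ with $|\xi|\le1/2$. For a new action in $[K]$, conditionally on the past,
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=\frac{j^2}{r_0r_1}\le\frac{8j^2}{JK}.$$
For a rare action, $-2/K\le\xi\le0$. Put $\beta=32(1+j^2/J)/K$. In both cases $\ln(1+\xi)$ has conditional mean in $[-\beta,0]$ and conditional second moment at most $\beta$.

Let $G_i$ be $\ln L_i$ stopped at freezing, and let $M_i\ge G_i$ be its martingale part. Then
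$$\sum_i\mathbb E[-G_i]\le m\beta,\qquad\sum_i\mathbb EM_i^2\le m\beta .$$

Let $I_i$ indicate that row $i$ freezes. Charge each newly read action the reciprocal of the full size of its kind. A call to an unfrozen row incurs expected charge at most $4/K$. A frozen row has incurred at least $1/2-1/J\ge1/4$ from calls. Hence $\sum_i\mathbb EI_i\le16m/K$.

Finally,
$$-\ln(1-f_i+f_iL_i)\le f_i\,(-G_i+3I_i+M_i^2).$$
For an unfrozen row this follows from concavity of the logarithm. For a frozen row the left side is at most $2f_i$, and $3-M_i+M_i^2\ge2$. Each of the three terms on the right has nonnegative expectation, so we may replace $f_i$ by $5f/4$ and sum. ∎

**Choice of alternatives.** A test as in Lemma 2 forces
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\left(\tfrac12-\varepsilon\right)\ln\frac1{\delta+\varepsilon}-\ln2>\frac\ell4$$
for small $\varepsilon$, because $\ell>4\ln2$. So if $\mathrm{KL}\le\ell/4$ for all procedures, then $w^\star(\mathcal H_\nu)\ge v-v_{\mathsf Q}$.

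Let $\nu$ be uniform on $\{\frac12\pm\sigma/\sqrt\rho\}$, so that $\mathcal H_\nu\subset\mathcal P(K,\rho,\sigma)$. Put $q=\min\{1,\rho\ell/n\}$. In the first two alternatives all rows are intact, so $\mathrm{KL}=(n/\rho)\,\mathrm{KL}(\nu\|\nu')$.

1. Let $\nu'$ lower the probability of the larger reward by $\sqrt q/4$. Then $\mathrm{KL}(\nu\|\nu')\le q/4$. If $q<1$, the value drops by $\frac12\sigma\sqrt{\ell/n}$.
2. Let $\nu'$ replace the reward by $0$ with probability $q/8$. Again $\mathrm{KL}(\nu\|\nu')\le q/4$. The value drops by $q/16$.
3. Let $\nu'=\nu$ and $\eta=c_0\min\{1,\psi(\ell)\}$ with $c_0\le1/32$. Take
$$j=\max\{\lfloor\sqrt J/2\rfloor,\lceil4\eta J\rceil\},\qquad f=\eta J/j .$$
Then $1\le j\le J/4$, $f\le1/4$ and $f(1+j^2/J)\le\eta(5\sqrt J+4\eta J)$. Lemma 3 gives
$$\mathrm{KL}\lesssim\frac{(n+m)\eta^2}\rho+\frac{m\eta}{\sqrt{\rho K}}\le2c_0\ell .$$
So $\mathrm{KL}\le\ell/4$ for a small universal $c_0$. The value drops by $\eta/2$.

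The largest of the three drops is at least a constant times (1). This proves Theorem 1. ∎

## 5 Proof of Theorem 2

For the lower bound we split the likelihood ratio of $\mathsf Q$ against $\mathsf P$ as
$$L_{\rm total}=L_{\rm log}\cdot L_{\rm calls}$$
and treat the factors in turn. Fix $h>0$ and $\alpha\ge0$ such that
$$e^{-\kappa h}\,\bar\Phi(\tau)>\delta,\qquad\tau^2=h^2/\chi^2+\alpha^2/\sigma^2 .\tag{4}$$
Such pairs are dense in the set defining $\omega(\kappa)$. It therefore suffices to show that $\liminf\sqrt n\,w^\star(\mathcal H_\nu)\ge vh+\alpha$. In this section, $O(\cdot)$ may depend on all fixed parameters.

**The alternative.** Fix $\varepsilon\in(0,1/4]$ and define
$$\Lambda(d\theta)=\mathbb 1\{\varepsilon\le\theta\le1/\varepsilon\}\,e^{-\theta^2/2}\,\frac{d\theta}\theta,\qquad j(\theta)=\left\lceil\frac{\theta\chi\sqrt K}\rho\right\rceil .$$
Let $\lambda$ be the total mass of $\Lambda$ and let $\gamma_\varepsilon=\int\theta\,\Lambda(d\theta)$. Note that $\gamma_\varepsilon\to\gamma$ as $\varepsilon\to0$.

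A row has defect $j(\theta)$ with probability $f\Lambda(d\theta)$ and is otherwise intact. Choose $f$ so that $\eta=h/\sqrt n$. Then
$$f\sim\frac h{\gamma_\varepsilon\chi}\sqrt{\frac Kn}\to0,\qquad\frac{fm}K\to\frac\gamma{\gamma_\varepsilon}\,\kappa h .\tag{5}$$
Let $\nu'$ have density $r\mapsto1-\alpha\rho(r-v)/(\sigma^2\sqrt n)$ with respect to $\nu$. Then $\sqrt n\,(v-v_{\mathsf Q})\to vh+\alpha$.

**The log.** The likelihood ratio of one record has mean one under $\mathsf P$ and equals
$$1-\frac1{\sqrt n}\left(\frac{h(W-1)}{\chi^2}+\frac{\alpha W(R-v)}{\sigma^2}\right)+O(1/n).$$
The bracket is bounded and centered, with variance $\tau^2$. Taylor expansion and the central limit theorem give, under $\mathsf P$,
$$\ln L_{\rm log}\Rightarrow\mathcal N(-\tau^2/2,\ \tau^2).\tag{6}$$

**One row.** Describe what has been read from a row, including the logged action, by
$$t=\frac{r_0+r_1}K,\qquad y=\frac{\rho r_1-Kt}{\chi\sqrt{Kt}} .$$
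Thus $t$ is the unread fraction. The numerator of $y$ is the sum of $1-W$ over the distinct actions read. Equivalently,
$$r_1=Jt\left(1+\frac{\chi y}{\sqrt{Kt}}\right),\qquad r_0=(K-J)\,t\left(1-\frac y{\chi\sqrt{Kt}}\right).$$
By (3), the likelihood ratio of defect $j$ is
$$L^{(j)}=\prod_{i=0}^{j-1}\frac{(r_1-i)(K-J+1+i)}{(J-i)(r_0+1+i)} .$$
Expand the logarithms, using $\chi+1/\chi=\rho/\chi$ and $1/J+1/(K-J)=\rho^2/(K\chi^2)$. Uniformly for bounded $\theta$, $|y|$ and $1/t$,
$$\ln L^{(j(\theta))}=\frac{\theta y}{\sqrt t}-\frac{\theta^2}2\left(\frac1t-1\right)+O(K^{-1/2}).$$
The weights read from the row have likelihood ratio $1+f(L-\lambda)$, where
$$L=\int L^{(j(\theta))}\Lambda(d\theta)=\int_{\varepsilon/\sqrt t}^{1/(\varepsilon\sqrt t)}e^{\theta y-\theta^2/2}\,\frac{d\theta}\theta+o(1).\tag{7}$$

**A potential.** We construct a function that grows slowly with each call and dominates $L$ when the row leaves a compact region.

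Let $q:\mathbb R\to[0,1]$ be even and Lipschitz, with $q=0$ on $[-\varepsilon,\varepsilon]$ and $q=1$ outside $[-2\varepsilon,2\varepsilon]$. Define $V$ by
$$V(0)=0,\qquad V'(y)=2e^{y^2/2}\int_0^yq(s)\,e^{-s^2/2}\,ds .$$
Then $V$ is even and nonnegative, and vanishes near $0$. Its second derivative is locally Lipschitz, and
$$\tfrac12V''(y)-\tfrac y2V'(y)=q(y)\le1 .\tag{8}$$

The integral on the right of (7) is at most $F(y)=\int_\varepsilon^\infty e^{\theta y-\theta^2/2}\,d\theta/\theta$. This function is increasing and satisfies $F'(y)\le2\gamma e^{y^2/2}$. On the other hand,
$$\lim_{y\to\infty}e^{-y^2/2}V'(y)\ge2(\gamma-2\varepsilon),\qquad(1+3\varepsilon)(\gamma-2\varepsilon)>\gamma .$$
So there is $y_0$ such that $(1+3\varepsilon)V(y)\ge F(y)+1$ whenever $|y|\ge y_0$. Next choose $t_0<1/4$ such that the integral in (7) is at most $\varepsilon/4$ whenever $t\le t_0$ and $|y|\le y_0+1$.

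*Freeze* a row when $|y|\ge y_0$ or $t\le t_0$, and put
$$\Psi=(1+3\varepsilon)V(y)+\varepsilon\,(1-1/K-t)\ge0 .$$
For large $K$, all states up to freezing satisfy $|y|\le y_0+1$ and $t\ge t_0/2$. Consequently $\Psi=0$ before the first call, $L$ is bounded up to freezing, and $\Psi\ge L$ at freezing.

Consider a call to an unfrozen row under $\mathsf P$. It reads a new action with probability $t$. Given that it does, the numerator of $y$ changes by $1-W$. This change has mean $-\chi y/\sqrt{Kt}$ and second moment $\chi^2+O(K^{-1/2})$. Therefore, per call,
$$\mathbb E\Delta y=-\frac y{2K}+O(K^{-2}),\qquad\mathbb E(\Delta y)^2=\frac1K+O(K^{-3/2}),\qquad|\Delta y|=O(K^{-1/2}).$$
Taylor's theorem and (8) give
$$\mathbb E\Delta\Psi\le\frac{1+4\varepsilon+o(1)}K,\qquad|\Delta\Psi|=O(K^{-1/2}).\tag{9}$$
Directly from (3) we also have
$$\mathbb E\Delta L=0,\qquad|\Delta L|=O(K^{-1/2}).\tag{10}$$

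**All calls.** Let $L_i^0$ and $L_i^1$ be the values of $L$ in row $i$ before and after all calls. Then
$$L_{\rm calls}=\prod_i\big(1+f_i(L_i^1-L_i^0)\big),\qquad f_i=\frac f{1+f(L_i^0-\lambda)}=(1+o(1))f .$$
Let $M_i$ and $\Psi_i$ be the final values of $L-L_i^0$ and $\Psi$, both stopped at freezing. Let $B_i$ be the value of $L$ at freezing, or $0$ if the row never freezes.

Since $L_i^1\ge0$, we have $L_i^1-L_i^0\ge M_i-B_i$. Also $B_i\le\Psi_i$, and both $M_i$ and $B_i$ are bounded. The inequality $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$ gives
$$\ln L_{\rm calls}\ge\sum_if_iM_i-2\sum_if_i^2M_i^2-(1+o(1))\,f\sum_i\Psi_i .$$

By (10), however the calls are allocated,
$$\mathbb E\Big(\sum_if_iM_i\Big)^2=\mathbb E\sum_if_i^2M_i^2=O(f^2m/K),$$
which tends to zero by (5). By (9), $f\sum_i\Psi_i$ is at most $(1+4\varepsilon+o(1))fm/K$ plus a martingale of variance $O(f^2m/K)$. Hence
$$\ln L_{\rm calls}\ge-\kappa_\varepsilon h-o_{\mathsf P}(1),\qquad\kappa_\varepsilon=(1+4\varepsilon)\,\frac\gamma{\gamma_\varepsilon}\,\kappa .\tag{11}$$

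**Lower bound.** For every event $E$,
$$\mathbb 1_EL_{\rm log}\ge e^{-\tau^2/2}\,\mathbb 1_E-\big(e^{-\tau^2/2}-L_{\rm log}\big)_+ .$$
If $\mathsf P(E)\ge1/2-o(1)$, then by (6) the right side has expectation at least $\bar\Phi(\tau)-o(1)$.

Suppose that $\liminf\sqrt n\,w^\star(\mathcal H_\nu)<vh+\alpha$. Along a subsequence, Lemma 2 gives tests with $\mathsf P(T=1)\ge1/2-o(1)$ and $\mathsf Q(T=1)\le\delta+o(1)$. Take $E$ to be the event that $T=1$ and the error term in (11) is small. This yields
$$\delta+o(1)\ge\mathbb E_{\mathsf P}[T\,L_{\rm total}]\ge e^{-\kappa_\varepsilon h}\,\bar\Phi(\tau)-o(1).$$
For small $\varepsilon$ this contradicts (4).

**Upper bound.** For $h\ge0$ with $\delta e^{\kappa h}<1$, put
$$z(h)=\bar\Phi^{-1}(\delta e^{\kappa h}),\qquad u_{\kappa,\delta}(c,s)=\sup_h\{ch+s\,z(h)\}.$$
For $\kappa>0$ this equals $\sup_{z\le z_\delta}\{sz+(c/\kappa)\ln(\bar\Phi(z)/\delta)\}$, which is jointly continuous in $\kappa$, $\delta$, $c\in[0,1]$ and $s\ge0$.

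Fix $\kappa'\in(0,\kappa)$. If $\kappa=0$, take $\kappa'=0$ and $c=0$ in what follows. Split the log into two blocks of size $\lceil n^{2/3}\rceil$ and a main block of size $n_1\sim n$. Put $\delta'=\delta-2\rho n_1^{-1/4}$ and $u'=u_{\kappa',\delta'}$.

1. On the first block, choose $c\in[0,1]$ to minimize $u'(c,\cdot)$ evaluated at the sample standard deviation of $Y$.
2. Probe $\lceil\kappa'\sqrt{n_1}\rceil$ contexts of the second block. Output $0$ unless all probes halt within the budget.
3. On the main block, compute the mean $\bar Y$ and unbiased sample variance $\hat s^2$ of $Y$. Output
$$\underline v=\bar Y-\frac{u'(c,\hat s)+n_1^{-1/4}}{\sqrt{n_1}} .$$

If $n$ is too small for these steps to be defined, output $0$.

*Validity.* Condition on $c$ and let $s^2=\mathrm{Var}\,Y$. The standardized sum of $n_1$ copies of $Y$ is within $L^1$ Wasserstein distance $\mathbb E|Y-\mathbb EY|^3/(s^3\sqrt{n_1})$ of the standard normal law (Goldstein, 2010). Since $|Y-\mathbb EY|\le\rho$, the main block can be coupled with a standard normal $G$ so that
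$$\mathbb E\big|\sqrt{n_1}(\bar Y-\mathbb EY)-sG\big|\le\rho/\sqrt{n_1}.$$
Also $\mathbb E(\hat s-s)^2\le\mathrm{Var}(\hat s^2)/s^2\le\rho^2/n_1$. Both bounds are trivial if $s=0$. By the Cauchy–Schwarz and Markov inequalities, except with probability $2\rho n_1^{-1/4}$,
$$\big|\sqrt{n_1}(\bar Y-\mathbb EY)-\hat sG\big|\le n_1^{-1/4}.\tag{12}$$

Put $h=\eta\sqrt{n_1}$. By Lemma 1(a), all probes halt with probability at most $e^{-\kappa'h}$, independently of the main block. If $\delta'e^{\kappa'h}\ge1$, this already proves validity.

Otherwise, by (2) and the definition of $u'$, an error on the event (12) requires that all probes halt and that $G>\bar\Phi^{-1}(\delta'e^{\kappa'h})$. The error probability is thus at most
$$e^{-\kappa'h}\cdot\delta'e^{\kappa'h}+2\rho n_1^{-1/4}=\delta .$$

*Width.* On $\mathcal U(K,\rho)$, Lemma 1(c) shows that the total number of calls has mean at most $(\kappa'+o(1))\gamma\chi\sqrt{nK}$. Its variance is $O(\sqrt n\,K^{3/2})=o(nK)$. So the probes finish with probability tending to one.

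The sample variances are quadratics in $c$ whose coefficients are sample covariances of bounded variables. They therefore converge to $\sigma_c^2$ in probability, uniformly in $c$ and over the class. By (12) and continuity of $u$,
$$\sqrt n\,(v-\underline v)=-\sigma_cG+\min_{c'}u_{\kappa',\delta}(c',\sigma_{c'})+o_{\mathbb P}(1).$$
For each $\zeta>0$, the first term is at most $\zeta$ with probability at least $1-\bar\Phi(\zeta/\rho)>1/2$. Letting $\kappa'\uparrow\kappa$ slowly with $n$ gives, uniformly on $\mathcal U(K,\rho)$,
$$\sqrt n\cdot\text{width}\le\min_{c\in[0,1]}u_{\kappa,\delta}(c,\sigma_c)+o(1).\tag{13}$$

**Matching the bounds.** On $\mathcal H_\nu$ we have $\sigma_c^2=\sigma^2+(v-c)^2\chi^2$. The function $z$ is nonincreasing, and it is concave because $\bar\Phi$ is log-concave. Let $h_0$ solve $z(h_0)=h_0/\chi$. Then
$$\omega(\kappa)=\max_{0\le h\le h_0}g(h),\qquad g(h)=vh+\sigma\Delta(h),\qquad\Delta(h)=\sqrt{z(h)^2-h^2/\chi^2}.$$
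Since $g'(h)\to-\infty$ as $h\uparrow h_0$, a maximizer $h^*$ satisfies $h^*<h_0$. Put
$$c=v-\frac{\sigma h^*}{\chi^2\Delta(h^*)},\qquad\text{so that}\qquad\sigma_c=\frac{\sigma z(h^*)}{\Delta(h^*)} .$$
Substitution shows that the concave function $h\mapsto ch+\sigma_cz(h)$ has the same value and derivative as $g$ at $h^*$. It is therefore also maximized at $h^*$, and $u_{\kappa,\delta}(c,\sigma_c)=\omega(\kappa)$.

If $h^*=0$, then $c=v$. Otherwise $0\le-\sigma_cz'(h^*)=c\le v$. So $c\in[0,1]$, and (13) completes the proof of (i).

The Cauchy–Schwarz inequality gives $\omega(0)=z_\delta\sqrt{\sigma^2+v^2\chi^2}=z_\delta\sigma_{\rm IW}$. Next,
$$g(0)=z_\delta\sigma,\qquad g'(0)=v+\sigma z'(0)=v-\frac{\sigma\kappa\delta}{\varphi(z_\delta)} .$$
If $\kappa<\kappa^\star$, then $g'(0)>0$, so $\omega(\kappa)>z_\delta\sigma$. If $\kappa\ge\kappa^\star$, concavity gives $u_{\kappa,\delta}(v,\sigma)=z_\delta\sigma$. Together with (13), this proves (ii) and (iii). ∎

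## 6 Related work and baseline confidence intervals

**Bounds without simulation.** Implicit exploration (Gabbianelli et al., 2024), logarithmic smoothing (Sakhi et al., 2024) and the betting bound of Ryu et al. (2025) all have $m=0$. The last has width of order $\sigma_{\rm IW}\sqrt{\ln(n/\delta)/n}$ for large $n$. Theorem 2(ii) shows that on $\mathcal H_\nu$, no method of this kind can replace $\sigma_{\rm IW}$ by a smaller quantity. With $O(\sqrt{nK})=o(n)$ calls, our bound gains the factor $\sigma_{\rm IW}/\sigma_{\rm SN}$, which can be arbitrarily large.

**Bounds with control variates.** Karampatziakis et al. (2021) exploit the identity $\mathbb EW=1$ under a known bound on the weights. Waudby-Smith et al. (2022) avoid that assumption with a truncated doubly robust estimator. It requires an expectation under $\pi$ at every context, which in general takes $nK$ evaluations. The baseline variable $Y$ is standard, and Jeunen and Gupta (2026) discuss its asymptotic equivalence with SN at $c=v$.

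**Lower bounds.** Wang et al. (2017) and Ma et al. (2022) give minimax bounds on squared error, with the target policy fully known. We know of no earlier lower bound on off-policy confidence widths in terms of the number of calls to the policies.

**Techniques.** Hiding mass where it is not sampled goes back to Bahadur and Savage (1956). Bottou et al. (2013) bound the effect of clipping through the deficit of the mean weight, and Sachdeva et al. (2020) use this deficit to measure missing support.

Lemma 1 rests on the cyclic form of the ballot theorem (Dvoretzky and Motzkin, 1947; Takács, 1967). Similar stopping rules, with a square-root cost, appear in the extra head problem (Liggett, 2002; Holroyd and Peres, 2005).

Lee and Valiant (2021) bound adaptive sampling from a mixture of coins by charging information to individual coins, as Lemma 3 does for rows. The potential in Section 5 follows the verification method of optimal stopping.

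## 7 Discussion

**Full support.** The lower bounds do not depend on zero behavior probabilities. Give the rare actions total probability $p>0$ in both experiments. Except with probability $(n+m)p$, none of them is drawn, and the observations are a fixed rescaling of the original ones. For small $p$ this is absorbed by $\varepsilon$ in Lemma 2. So the lower bounds hold for these perturbed families even if validity is required only under full support. They do rely on the absence of a useful prior bound on the weights.

**Stronger access.** Suppose that a call may return a draw from $\pi$, or even both full distributions at a context. Then Theorem 1 holds with $\psi(\ell)=\min\{\sqrt{\rho\ell/n},\,\ell/m\}$.

For the upper bound, a probe draws $a\sim\pi$ and halts with probability $\pi_b(a|x)\widetilde W(x,a)/\pi(a|x)$. For the lower bound, take $j=J$ and $f=\eta\le1/16$. Then $f_i\le2\eta$, so each call adds at most $-\ln(1-2\eta)\le4\eta$ to the divergence. Thus of order $\sqrt n$ contexts must still be revisited to improve on the order of the IW width.

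**The bias factor.** The errata of Kuzborskij et al. (2021) leave open an inequality that would improve their bias term. For a single context it reads $\mathbb E\hat v^{\rm SN}\le v\,\mathbb E[n/\sum_iW_i]$. It is false, even up to a constant factor.

To see this, take $\pi_b=(p,1-p)$ and $\pi=(pw,1-pw)$, with reward $1$ on the first action and $0$ on the second. As $w\downarrow0$, the left side tends to $p^n$ and the right side to $p^{n+1}$.

## 8 Conclusions and future work

We have determined how the width of a valid off-policy bound depends on the simulation budget. The rate is known for all budgets, and the exact constant is known when $1\ll K\ll n$. Two questions remain open.

**Non-uniform logging.** Theorem 1 covers all behavior policies whose nonzero probabilities are at least $1/K$, while Theorem 2 assumes uniform logging. We do not know the exact constant for a general behavior policy, or for evaluation calls.

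**Shared budgets.** Corollary 1 gives each candidate its own budget. Allocating one budget adaptively among the candidates might save a factor of $\ln N$.

## A Additional proofs

### A.1 Proof of Lemma 1

**A cyclic identity.** Let $d_1,\ldots,d_k$ be real numbers with partial sums $S_j$. We claim that the sum of $(\min_{1\le j\le k}S_j)_+$ over the $k$ cyclic rotations equals $(S_k)_+$.

If $S_k\le0$, every term vanishes. Otherwise extend the sequence periodically, and put $S_0=0$ and $\underline S_i=\min_{j\ge i}S_j$. The rotation starting after position $i$ contributes
$$(\underline S_{i+1}-S_i)_+=\underline S_{i+1}-\underline S_i .$$
These terms sum to $\underline S_k-\underline S_0=S_k$.

**Part (a).** Fix a context with $K'\le K$ cells. If $K'=0$ the probe never halts, so assume $K'\ge1$. Imagine that cells continue to be picked after halting.

The first cell is $e$ with probability $b_e$. Each later call picks each cell with probability $1/K$. So the first $k$ distinct cells form a given sequence $e_1,\ldots,e_k$ with probability
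$$\frac{b_{e_1}}{(K'-1)\cdots(K'-k+1)} .$$
Given this sequence, the probe is still running with probability $(\min_{j\le k}S_j)_+/b_{e_1}$, because $S_1\le b_{e_1}$.

By the cyclic identity, the probability of running past the $k$-th cell is
$$p_k=\frac{K'}k\,\mathbb E(\tilde S_k)_+ ,$$
where $\tilde S_k$ is the sum of $k$ increments sampled uniformly without replacement. The probability of halting is therefore
$$\sum_eb_e-\Big(\sum_ed_e\Big)_+\le\sum_e(b_e-d_e)=\mathbb E[\widetilde W\mid X=x].$$
Averaging over $x$ proves (a).

**Part (b).** On $\mathcal P(K,\rho)$ we have $\sum b_e=1$ and $\sum d_e=0$, so the probe halts almost surely. Since $\mathrm{Var}(W|X)\le\chi^2$, we have $\|d\|^2:=\sum d_e^2\le2\chi^2/K$. For $k<K'$,
$$\mathbb E(\tilde S_k)_+\le\tfrac12\big(\mathbb E\tilde S_k^2\big)^{1/2},\qquad\mathbb E\tilde S_k^2=\frac{k(K'-k)}{K'(K'-1)}\,\|d\|^2 .$$
The wait $N_k$ between the $k$-th and $(k+1)$-th distinct cells is geometric with mean $K/(K'-k)$. The waits are independent of each other, of the order of the cells, and of $U$. The expected number of calls is thus
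$$1+\sum_{k<K'}\frac{Kp_k}{K'-k}\le1+\chi\sqrt K\sum_{k<K'}\frac1{\sqrt{k(K'-k)}}\le5\sqrt{\rho K}.\tag{14}$$

**Part (c).** Now $K'=K$ and $\|d\|^2\le\chi^2/K$. We use the finite-population central limit theorem (Hájek, 1960). For uniformly bounded populations with variance bounded away from zero, the standardized sample sum is asymptotically normal when $k/K$ stays in a compact subset of $(0,1)$.

Apply this to the population $(Kd_e)_e$. Second moments give uniform integrability. Along subsequences where the population variance tends to zero, use the variance bound instead. With $t=k/K$ we obtain
$$\sqrt K\,\mathbb E(\tilde S_k)_+\le\varphi(0)\,\chi\sqrt{t(1-t)}+o(1),$$
uniformly over rows and over $t$ in compact subsets of $(0,1)$. The termwise bound in (14) controls the two ends of the sum. The mean number of calls is hence at most
$$\left(\varphi(0)\int_0^1\frac{dt}{\sqrt{t(1-t)}}+o(1)\right)\chi\sqrt K=(\gamma+o(1))\,\chi\sqrt K .$$

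Finally, $\mathbb E[N_jN_k]\le2\,\mathbb EN_j\,\mathbb EN_k$. So the number of calls after the first has second moment at most
$$4\sum_{k<K}\frac{Kp_k}{K-k}\sum_{j\le k}\frac K{K-j}\le4\chi K^{3/2}\sum_{k<K}\frac{1+\ln(K/(K-k))}{\sqrt{k(K-k)}}=O(K^{3/2}).$$
This proves (c). ∎

### A.2 Proof of Corollary 1

Give reward $1$ to the actions in $[K]$ and reward $0$ to the rare ones. Under $\mathsf Q$, let all candidates have independent rows from the third alternative of Section 4, with $\ell=\ln N$. Under $\mathsf P_k$, make the rows of candidate $k$ intact.

The other candidates act as auxiliary randomness, so Lemma 3 gives $\mathrm{KL}(\mathsf P_k\|\mathsf Q)\le\frac14\ln N$. Some $k$ is chosen with probability at most $1/N$ under $\mathsf Q$. Under $\mathsf P_k$ it is then chosen with probability at most
$$\frac14+\frac{\ln2}{\ln N}<0.49 .$$

Realize these experiments on $D$ contexts, as in Lemma 2. Under $\mathsf P_k$, candidate $k$ has value $1$ and lies in $\mathcal P(K,\rho,0)$. For large $D$, all other values are at most $1-\eta/2$ with probability close to one. Hence some fixed instance has regret at least $\eta/2$ with probability at least $1/2$.

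For the converse, choose the candidate with the largest bound from Section 4, at $\delta=1/(20N)$. All $N$ bounds hold with probability at least $0.95$. On that event, the regret is at most the gap $v-\underline v$ of the best candidate. With probability at least $3/4$, this gap is at most a constant times (1). ∎
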